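# VARIANCE REDUCTION FOR FINITE-SUM VARIATIONAL INEQUALITIES WITH RELATIVELY SMOOTH AND RELATIVELY STRONGLY MONOTONE OPERATORS: UPPER AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities whose operator is relatively $\mu$-strongly monotone and is the average of $m$ operators, each relatively $L$-smooth in the relaxed sense of Jambulapati and Tian. Let $\kappa=L/\mu$. We show that relative accuracy $\varepsilon$ in Bregman divergence is reached, with constant probability, after
$$O\big((m+\kappa\sqrt{m\min\{\Lambda,m\}})\ln(1/\varepsilon)\big)$$
evaluations of summands. Up to an additive $\ln(m\kappa\ln\frac1\varepsilon)$, the parameter $\Lambda$ is the logarithm of the smaller of the dimension and the condition number of the prox-function. The dimension bound holds for every continuously differentiable convex prox-function, supercoercive if the domain is unbounded. The methods use $L$, $\mu$ and exact solutions of convex auxiliary problems. The dimension bound also uses uniform sampling from convex sets and a bound on the initial divergence. For $m\ge16$, small $\varepsilon$, $\Lambda\gtrsim\ln(m\kappa\ln\frac1\varepsilon)$ and $\kappa^2\min\{\Lambda,m\}\gtrsim m$, we construct a prox-function for which no randomized method does better by more than an absolute constant. Under the unrelaxed smoothness condition, in a similar range, we prove a lower bound that is smaller by a factor $\Lambda$.

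**Keywords:** variational inequality · relatively strongly monotone operator · relatively smooth operator · variance reduction · lower complexity bound · empirical risk minimization

## 1. INTRODUCTION

Relative smoothness and relative strong monotonicity of operators [1, 2] measure the conditioning of a variational inequality by a prox-function instead of a norm. Cohen, Sidford and Tian [2] solved such problems in $O(\frac L\mu\ln\frac1\varepsilon)$ iterations. Ablaev, Stonyakin, Alkousa and Pasechnyuk [3] made this method adaptive and applied it to distributed empirical risk minimization. There the operator is an average of $m$ summands kept on different servers, and each iteration evaluates all of them. We ask how many of these evaluations are necessary.

Let $Q\subset\mathbb R^n$ be closed and convex, and let $g_1,\dots,g_m:Q\to\mathbb R^n$ be continuous. We look for a point $z_*\in Q$, assumed to exist, such that
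$$\langle g(z_*),x-z_*\rangle\ge0\quad\forall x\in Q,\qquad g=\frac1m\sum_{i=1}^m g_i.\tag{1}$$
For monotone $g$ this is equivalent to the weak formulation in [3].

The prox-function $d$ is convex and continuously differentiable on $Q$. If $Q$ is unbounded, we also assume $d(x)/\|x\|\to\infty$ as $\|x\|\to\infty$ in $Q$, so that the auxiliary problems have solutions. The Bregman divergence is $V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle$.

**Definition 1** ([1, 2, 4]). An operator $g$ is *relatively $\mu$-strongly monotone* if for all $x,y\in Q$
$$\langle g(y)-g(x),y-x\rangle\ge\mu V(y,x)+\mu V(x,y).\tag{2}$$
It is *relatively $L$-smooth* if for all $x,y,z\in Q$
$$\langle g(y)-g(z),x-z\rangle\le L\big(V(x,z)+V(z,y)\big),\tag{3}$$
and *relatively $L$-smooth in the relaxed sense* if
$$\langle g(y)-g(z),x-z\rangle\le L\big(V(x,z)+V(z,y)+V(x,y)\big).\tag{4}$$

**Throughout, $g$ satisfies (2), each $g_i$ satisfies (4), and $\kappa=L/\mu\ge1$.** The summands need not be monotone. Jambulapati and Tian [4] introduced (4) as a common generalization of (3) and of area convexity, the condition used for box-simplex games.

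**Example 1.** The Bregman divergence $V_f$ of a differentiable function $f$ satisfies
$$\langle\nabla f(y)-\nabla f(z),x-z\rangle=V_f(x,z)+V_f(z,y)-V_f(x,y).\tag{5}$$
Hence $\nabla f$ satisfies (4) if $Ld\pm f$ are convex. It satisfies (3) if, in addition, $f$ is convex.

**Example 2** (empirical risk minimization [3, 5]). Server $i$ holds a loss $f_i$, and $g_i=\nabla f_i$. The central server takes a regularized version of its own loss as $d$. Our assumptions hold if $-L\nabla^2d\preceq\nabla^2f_i\preceq L\nabla^2d$ and $\frac1m\sum_i\nabla^2f_i\succeq\mu\nabla^2d$. Computations with $d$ are local, whereas each evaluation of some $g_i$ costs one communication.

As in this example, a method knows $Q,d,L,\mu$ and pays only for *calls*, that is, evaluations of one $g_i$ at one point of $Q$. Given $z_0$ with $V(z_*,z_0)\le R$, it must find $z$ with $V(z_*,z)\le\varepsilon R$, where $\varepsilon\le1/3$.

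**Definition 2.** The prox-function is *$K$-conditioned*, $K\ge1$, if $V(a+s(x-a),a)\le Ks^2V(x,a)$ for all $a,x\in Q$ and $s\in[0,1]$.

This holds if $d$ is $1$-strongly convex and has a $K$-Lipschitz gradient in some norm.

Variance reduction is known to replace the factor $m$ by $\sqrt m$ when the operators are Lipschitz in a norm in which $d$ is strongly convex [6–9]. Passing through such a norm makes the complexity polynomial in $K$, which is what relative smoothness is meant to avoid. For relatively smooth minimization, Dragomir, Even and Hendrikx [10] need an additional "gain" assumption, and their global rates are again polynomial in the conditioning of $d$. The methods of [11] require Euclidean similarity of the Hessians. Lower bounds of order $\kappa\sqrt m$ are known in the Euclidean case under mean-square smoothness, for methods obeying a linear span restriction [12]. We know of no published improvement on $m\kappa\ln\frac1\varepsilon$ under (2) and (3) alone.

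Our results determine the complexity up to an absolute constant in the following range.

**Main result.** *There is an absolute constant $C$ with the following property. Let $m\ge16$, $\varepsilon\le2^{-12}$, $\Lambda\ge C\ln(m\kappa\ln\frac1\varepsilon)$ and $\kappa\ge C\sqrt{m/\min\{\Lambda,m\}}$. Consider all pairs $(Q,d)$ such that $n\le e^\Lambda$ or $d$ is $e^\Lambda$-conditioned. Under (2) and (4), the worst-case number of calls needed to succeed with probability $1/2$ is*
$$\Theta\Big(\kappa\sqrt{m\min\{\Lambda,m\}}\,\ln\frac1\varepsilon\Big).$$

Thus the $\sqrt m$ speedup survives for general prox-functions, at the price of the square root of a logarithm. In the worst case it disappears when that logarithm reaches the order of $m$.

The paper has three main sections. Section 2 treats $K$-conditioned prox-functions. Section 3 replaces $K$ by the dimension. Section 4 proves the lower bounds. The main result follows from Theorems 1–3 and Remark 1.

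## 2. A METHOD WITH LOGARITHMIC DEPENDENCE ON THE CONDITIONING OF THE PROX-FUNCTION

We use an estimator of SVRG type [13] inside an outer extragradient loop, as in [7]. The last step of each iteration exploits strong monotonicity as in [2, 3].

The difficulty is that (4), unlike Young's inequality, has no free parameter with which to trade noise against step size. We create one by adding up contracted copies of $d$.

Given $h,\sigma\in(0,1]$, set
$$\alpha=6Lh,\quad \eta=\frac{\mu}{4(\alpha+\mu)},\quad \theta=\frac{\alpha\eta}{L},\quad J=1+\Big\lceil\frac2h\ln\frac1{\theta\sigma}\Big\rceil,\quad T=\Big\lceil\frac Jh\Big\rceil.$$
Then $\eta,\theta\le1/4$ and $1/\eta=4(1+6\kappa h)\le28\kappa$. Let $s_0=0$, and define $s_1<\dots<s_J$ by
$$\frac{s_j}{1-s_j}=(1+h)^{j-J}\,\frac{1-\theta}{\theta}.$$
Thus $s_1\le\sigma$ and $s_J=1-\theta$. For an *anchor* $a\in Q$, write $x^s=a+s(x-a)$ and
$$V_a(u,x)=\sum_{j=1}^J\frac1{s_j}V(u^{s_j},x^{s_j}).$$
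This is the Bregman divergence of the convex function $u\mapsto\sum_js_j^{-1}d(u^{s_j})$. Convexity of $V(\cdot,a)$ gives
$$V_a(u,a)\le J\,V(u,a).\tag{6}$$
Finally, let $\tilde g_i=g_i+L\nabla d$. By (4) and (5), $\tilde g_i$ satisfies (3) with constant $2L$.

---

**Algorithm 1.** Variance-reduced method with a multiscale prox-function.

**Input:** $z_0,L,\mu,h,\sigma$. For $k=0,1,\dots$:

1. Let $\varphi_k(u)=\frac\eta L\langle g(z_k),u\rangle+V(u,z_k)$. Take $a\in\arg\min_Q\varphi_k$ and $X=Q$.

2. Compute and store all $g_i(a)$. Set $x_0=a$ and $\xi_0=0$.

3. For $t=1,\dots,T$, compute
$$x_t\in\arg\min_{u\in X}\Big\{\langle\xi_{t-1}+(1-\theta)g(a),u\rangle+4LhV(u,a)+2LV_a(u,x_{t-1})-\frac{L}{1-\theta}V(u^{1-\theta},a)\Big\}.$$
Put $y_t=x_t^{1-\theta}$, draw $i_t$ uniformly from $\{1,\dots,m\}$, and set
$$\xi_t=\tilde g_{i_t}(y_t)-\tilde g_{i_t}(a),\qquad G_t=g_{i_t}(y_t)-g_{i_t}(a)+(1-\theta)g(a).$$

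4. Take $z_{k+1}\in\arg\min_X\Phi$, where
$$\Phi(u)=\alpha V(u,a)+\frac1T\sum_{t=1}^T\big(\langle G_t,u-x_t\rangle+\mu V(u,y_t)\big).$$

---

The problem in step 3 is convex, because the $J$-th term of $V_a$ compensates for the subtracted term. One outer iteration makes $2m+T$ calls.

**Theorem 1.** *Let $d$ be $K$-conditioned and suppose $\Lambda:=\ln(5Km\kappa)\le m$. Run Algorithm 1 with $h=\sqrt{\Lambda/m}$ and $\sigma=h/K$. Each outer iteration makes at most $6m$ calls, and*
$$\mathbb E\,V(z_*,z_k)\le\Big(1-\frac1{2+12\kappa\sqrt{\Lambda/m}}\Big)^kV(z_*,z_0).$$
*In particular, $O\big((m+\kappa\sqrt{m\Lambda})\ln\frac1\varepsilon\big)$ calls give $\mathbb E\,V(z_*,z_k)\le\varepsilon R$.*

The proof uses three lemmas. For later use, they allow any anchor $a$ and any closed convex $X$ with $a\in X\subset Q$. Put
$$\Delta=\sup_{x\in X}\Big\{\frac{V(x^\sigma,a)}\sigma-hV(x,a)\Big\}\ge0,$$
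$$P(x)=\langle g(x),x-z_*\rangle,\qquad W(x)=\frac{1-\eta}{1+\eta}\Big(V(z_*,x)+\frac\eta LP(x)\Big).$$
By (1), (2) and $\eta\le1/4$,
$$P(x)\ge\mu V(z_*,x),\qquad V(z_*,x)\le2W(x).\tag{7}$$

**Lemma 1.** *For all $i$ and all $x,u\in X$,*
$$\langle\tilde g_i(x^{1-\theta})-\tilde g_i(a),x-u\rangle\le2LV_a(u,x)+4LhV(x,a)+2L\Delta.$$

*Proof.* Apply (3) to $\tilde g_i$ with the triple $(u^{s_j},x^{s_{j-1}},x^{s_j})$ in place of $(x,y,z)$. Since $u^{s_j}-x^{s_j}=s_j(u-x)$,
$$\langle\tilde g_i(x^{s_j})-\tilde g_i(x^{s_{j-1}}),x-u\rangle\le\frac{2L}{s_j}\Big(V(u^{s_j},x^{s_j})+V(x^{s_j},x^{s_{j-1}})\Big).\tag{8}$$
Let $\psi(s)=V(x^s,a)$. This function is convex and $\psi(0)=\psi'(0)=0$. For $j\ge2$ and $s\in[s_{j-1},s_j]$, the choice of the grid gives $s_j(1-s)\le(1+h)s(1-s_j)$. Hence $s_j-s\le hs(1-s_j)\le hs_j(1-s)$, and
$$\sum_{j=2}^J\frac{V(x^{s_j},x^{s_{j-1}})}{s_j}=\sum_{j=2}^J\int_{s_{j-1}}^{s_j}\frac{s_j-s}{s_j}\,\mathrm d\psi'(s)\le h\int_0^1(1-s)\,\mathrm d\psi'(s)=hV(x,a).$$
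The corresponding term for $j=1$ is $\psi(s_1)/s_1\le\psi(\sigma)/\sigma\le hV(x,a)+\Delta$. Now sum (8) over $j$. ∎

**Lemma 2.** *If $z_*\in X$, then, with expectation over $i_1,\dots,i_T$,*
$$\mathbb E\,V(z_*,z_{k+1})\le(1-2\eta)W(a)+2\kappa\Delta.$$

*Proof.* Let $c_t=L(\nabla d(y_t)-\nabla d(a))$, so that $G_t=\xi_t-c_t+(1-\theta)g(a)$. For $u\in X$, the optimality condition in step 3 and convexity of $V(\cdot,a)$ give
$$\begin{aligned}&\langle\xi_{t-1}-c_t+(1-\theta)g(a),x_t-u\rangle+4Lh\big(V(x_t,a)-V(u,a)\big)\\&\qquad\le2L\big(V_a(u,x_{t-1})-V_a(u,x_t)-V_a(x_t,x_{t-1})\big).\end{aligned}$$
With the convention $x_{T+1}=u$, Lemma 1 gives
$$\langle\xi_t,x_t-x_{t+1}\rangle\le2LV_a(x_{t+1},x_t)+4LhV(x_t,a)+2L\Delta.$$
Add both inequalities over $t=1,\dots,T$. Using $\xi_0=0$, (6) and $J/T\le h$, we obtain
$$\frac1T\sum_{t=1}^T\langle G_t,x_t-u\rangle\le\frac{2L}TV_a(u,a)+4LhV(u,a)+2L\Delta\le\alpha V(u,a)+2L\Delta.$$
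This holds for every realization and every $u\in X$. Therefore $\Phi(z_{k+1})\ge-2L\Delta$. Since $\Phi-(\alpha+\mu)d$ is affine and $z_{k+1}$ minimizes $\Phi$ on $X$,
$$(\alpha+\mu)V(z_*,z_{k+1})\le\Phi(z_*)+2L\Delta.\tag{9}$$

Given $i_1,\dots,i_{t-1}$, the mean of $G_t$ is $g(y_t)-\theta g(a)$. Because $x_t-y_t=\theta(x_t-a)$,
$$\langle g(y_t)-\theta g(a),x_t-z_*\rangle=P(y_t)+\theta\langle g(y_t)-g(a),x_t-a\rangle-\theta P(a).$$
The middle term is nonnegative by monotonicity, and $P(y_t)\ge\mu V(z_*,y_t)$. Hence $\mathbb E\,\Phi(z_*)\le\alpha V(z_*,a)+\theta P(a)=\alpha\frac{1+\eta}{1-\eta}W(a)$. Insert this into (9), and use $\frac\alpha{\alpha+\mu}=1-4\eta$ and $(1-4\eta)(1+\eta)\le(1-2\eta)(1-\eta)$. ∎

**Lemma 3.** *For every $a\in Q$,*
$$W(a)\le V(z_*,z_k)+\frac{\langle\nabla\varphi_k(a),a-z_*\rangle}{1+\eta}.\tag{10}$$
*Moreover, $\varphi_k(z_*)-\min_Q\varphi_k\le2V(z_*,z_k)$.*

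*Proof.* Write $z=z_k$. The average $g$ satisfies (4), so
$$\langle g(z),z_*-a\rangle\le L\big(V(z_*,a)+V(a,z)+V(z_*,z)\big)-P(a).\tag{11}$$
By (5) and (11),
$$\begin{aligned}\langle\nabla\varphi_k(a),a-z_*\rangle&=\tfrac\eta L\langle g(z),a-z_*\rangle+V(z_*,a)+V(a,z)-V(z_*,z)\\&\ge(1-\eta)V(z_*,a)+\tfrac\eta LP(a)-(1+\eta)V(z_*,z).\end{aligned}$$
This implies (10), since $P(a)\ge0$.

If $w$ minimizes $\varphi_k$, then (10) and (7) give $V(z_*,w)\le2V(z_*,z)$. Applying (11) at $w$,
$$\varphi_k(z_*)-\varphi_k(w)\le\eta V(z_*,w)+(1+\eta)V(z_*,z)\le2V(z_*,z).\qquad∎$$

*Proof of Theorem 1.* Definition 2 and $\sigma=h/K$ give $\Delta=0$. The inner product in (10) is nonpositive at a minimizer of $\varphi_k$. Lemmas 2 and 3 therefore give contraction in expectation by the factor $1-2\eta$, which is the stated factor.

Next, $\frac1{\theta\sigma}=\frac K{6h^2\eta}\le5Km\kappa$. Hence $J\le2+2\Lambda/h\le4\Lambda/h$ and $T\le4m$. ∎

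**Remark 1.** When $\Lambda>m$, one can use a deterministic method in the style of [2, 4]. Let $w$ minimize $\langle g(z),\cdot\rangle+LV(\cdot,z)$ on $Q$. Adding its optimality condition to (4) gives $\langle g(w),w-u\rangle\le2LV(u,z)$ for all $u\in Q$. So the function
$$u\mapsto\langle g(w),u-w\rangle+2LV(u,z)+\mu V(u,w)$$
is nonnegative. As in (9), its minimizer $z^+$ satisfies $(2L+\mu)V(z_*,z^+)\le2LV(z_*,z)$. Thus $O(m\kappa\ln\frac1\varepsilon)$ calls always suffice.

## 3. EXTENSION TO PROX-FUNCTIONS WITHOUT A BOUND ON THE CONDITIONING

Definition 2 was used only to bound $\Delta$, which can be large when $d$ bends sharply at the anchor. We avoid such points by taking as the anchor a random approximate solution of the first auxiliary problem.

Fix a failure probability $\beta\in(0,1/2]$ and set
$$\nu=\Big\lceil28\kappa\ln\frac2{\beta\varepsilon}\Big\rceil,\qquad R_k=(1-\eta)^kR,\qquad\tau_k=\frac{R_k}{2n\nu},\qquad B_k=\frac{4R_k}\beta.$$

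---

**Algorithm 2.** Variant with a random anchor.

Run Algorithm 1 with the following choice of $a$ and $X$ in step 1. Subtract a constant so that $\min_Q\varphi_k=0$. Draw $a$ uniformly from $\{u\in Q:\varphi_k(u)\le\tau_k\}$, and put
$$X=\{u\in Q:\ \varphi_k(u)\le B_k,\ V(u,a)\le B_k\}.$$

---

Uniform distributions and volumes refer to the affine hull of $Q$.

**Theorem 2.** *Suppose $V(z_*,z_0)\le R$ and $\Lambda:=\ln(nm\nu/\beta)\le m$. Run Algorithm 2 with*
$$h=\sqrt{\Lambda/m},\qquad\sigma=\Big(\frac\beta{100n^2\kappa\nu}\Big)^4$$
*for $N=\lceil\eta^{-1}\ln\frac2{\beta\varepsilon}\rceil$ iterations. Then $V(z_*,z_N)\le\varepsilon R$ with probability at least $1-\beta$. The number of calls is*
$$O\Big(\big(m+\kappa\sqrt{m\Lambda}\big)\ln\frac2{\beta\varepsilon}\Big).$$

The next lemma shows that the random anchor satisfies the optimality condition approximately on average, and that $d$ is nearly affine around it.

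**Lemma 4.** *Let $\varphi-d$ be affine, $\min_Q\varphi=0$ and $0<\tau\le B$. Let $a$ be uniform on $S=\{u\in Q:\varphi(u)\le\tau\}$, and let $X=\{u\in Q:\varphi(u)\le B,\ V(u,a)\le B\}$. Then, for each fixed $u\in Q$,*
$$\mathbb E\langle\nabla\varphi(a),a-u\rangle\le n\tau,\qquad\mathbb E\Delta\le4n^2B\,(n\sigma B/\tau)^{1/3}.$$

*Proof.* Both bounds increase with $n$, so we may assume that $Q$ is full-dimensional. Then $S$ is a compact convex body.

For $t\in[0,1)$, a change of variables gives
$$\int_S\big(\tau-\varphi((1-t)a+tu)\big)\,\mathrm da\le(1-t)^{-n}\int_Q(\tau-\varphi)_+=(1-t)^{-n}\int_S(\tau-\varphi).$$
Equality holds at $t=0$. Comparing right derivatives there proves the first bound.

For the second, put $t=n\sigma B/\tau$ and $r=t^{1/3}$. Convexity gives $\Delta\le B$, so we may assume $r<1/2$. Then $t\le r/2$.

*Reduction to $n$ directions.* Choose $e_1,\dots,e_n\in S-S$ with maximal $|\det(e_1,\dots,e_n)|$. By Cramer's rule, every vector of $S-S$ has coordinates in $[-1,1]$ in this basis. Contracting $\{\varphi\le B\}$ by the factor $\tau/B$ towards a minimizer of $\varphi$ maps it into $S$. Hence $x-a\in\frac B\tau(S-S)$ for $x\in X$, and $x^\sigma$ lies in the convex hull of the points $a\pm te_j$.

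Let $E_j=\{a:\ a\pm re_j\in S\}$. For $a\in\bigcap_jE_j$, convexity and nonnegativity of $V(\cdot,a)$ give
$$\Delta\le\frac1\sigma\sum_{j=1}^n\delta_j(a),\qquad\delta_j(a)=\varphi(a+te_j)+\varphi(a-te_j)-2\varphi(a)\ge0.$$
Write $e_j=v-v'$ with $v,v'\in S$. Then $E_j\supset(1-2r)S+rv+rv'$, so $\mathbb P(E_j)\ge1-2nr$.

*One direction.* Take a line parallel to $e_j$ that meets $E_j$, parametrized in units of $e_j$. It meets $S$ in an interval $[p,q]$ with $q-p\ge2r$, and it meets $E_j$ in $[p+r,q-r]$. On $[p,q]$ the function $\varphi$ is convex with values in $[0,\tau]$. So $|\varphi'|\le2\tau/r$ on $[p+r/2,q-r/2]$, and
$$\int_{p+r}^{q-r}\delta_j=\int_0^t\Big[\varphi(s+b)-\varphi(s+b-t)\Big]_{s=p+r}^{s=q-r}\mathrm db\le\frac{4\tau t^2}r\le\frac{2\tau t^2}{r^2}(q-p).$$
Fubini's theorem gives $\mathbb E[\delta_j\mathbf 1_{E_j}]\le2\tau t^2/r^2$. Altogether,
$$\mathbb E\Delta\le2n^2rB+\frac{2n\tau t^2}{\sigma r^2}=4n^2rB.\qquad∎$$

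*Proof of Theorem 2.* Let $a_k,X_k,\Delta_k$ refer to iteration $k$. Consider the nonnegative sequence $U_0,U_0',U_1,U_1',\dots,U_N$, where
$$U_k=V(z_*,z_k)/R_k,\qquad U_k'=W(a_k)/R_k.$$
Stop it at the first term exceeding $2/\beta$.

By (10) and Lemma 4, the conditional mean of $U_k'$ is at most $U_k+\frac1{2\nu}$. If $U_k,U_k'\le2/\beta$, then Lemma 3 and (7) show that $z_*\in X_k$. In that case Lemma 2 bounds the conditional mean of $U_{k+1}$ by $U_k'+2\kappa\Delta_k/R_{k+1}$.

Since $nB_k/\tau_k=8n^2\nu/\beta$, Lemma 4 and the choice of $\sigma$ give
$$\mathbb E\Delta_k\le\frac{\beta B_k}{25\kappa\nu}=\frac{4R_k}{25\kappa\nu}\le\frac{R_{k+1}}{4\kappa\nu}.$$
Thus each of the $2N\le2\nu$ steps raises the mean of the stopped sequence by at most $\frac1{2\nu}$. Its final mean is at most $2$. By Markov's inequality, it is stopped with probability at most $\beta$. Otherwise $V(z_*,z_N)\le2R_N/\beta\le\varepsilon R$.

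Finally, $\ln\frac1{\theta\sigma}=O(\Lambda)$, so $T=O(\Lambda/h^2)=O(m)$. Also $1/\eta=4(1+6\kappa h)$. This gives the number of calls. ∎

## 4. LOWER BOUNDS FOR RANDOMIZED METHODS

In this section a method may choose the indices and the query points in $Q$ in any adaptive, randomized way. It knows the prox-function completely. Write $\bar\Lambda=\min\{\Lambda,m\}$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $m\ge16$, $F\in\{1,\Lambda\}$, and*
$$\Lambda\ge C\ln\Big(m\kappa\ln\frac1\varepsilon\Big),\qquad\kappa\ge CF\sqrt{m/\bar\Lambda},\qquad\varepsilon\le(64F)^{-2}.$$
*There exist a compact convex $Q\subset\mathbb R^n$ with $n\le e^\Lambda$, an $e^\Lambda$-conditioned prox-function $d$, a point $z_0$, and a finite family of problems (1) such that:*

- *$g$ satisfies (2), and $R=V(z_*,z_0)$ is the same for all problems;*
- *every $g_i$ satisfies (4) if $F=1$, and satisfies (3) if $F=\Lambda$;*
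- *for every randomized method making at most*
$$\frac{\kappa\sqrt{m\bar\Lambda}}{CF}\ln\frac1\varepsilon$$
*calls, there is a problem on which its output $z\in Q$ has $V(z_*,z)>\varepsilon R$ with probability at least $3/4$.*

We use a chain of blocks with thresholds, a device familiar from lower bounds such as [14]. Each block has one marked coordinate. Finding it reveals only a large group containing the next marked coordinate. Within this group, the marked coordinate differs from the others only by a slight bias in its $m$ labels.

*Proof.* **Step 1. Construction.** Set
$$D=\Big\lfloor\frac{\sqrt{m\bar\Lambda}}{16}\Big\rfloor,\quad\ell=\frac{LD}{16m},\quad\zeta=\frac{\mu F}\ell,\quad H=\Big\lfloor\frac{\ln(1/\varepsilon)}{24\zeta}\Big\rfloor,\quad p=\lceil e^{\Lambda/4}\rceil,\quad c=\frac\zeta{2p}.$$
For large $C$ we have $1\le D\le m/16$, $\zeta\le1/24$ and $H\ge1$. Moreover,
$$\frac{mH}4\ge\frac{m\ln(1/\varepsilon)}{192\zeta}\ge\frac{\kappa\sqrt{m\bar\Lambda}}{10^5F}\ln\frac1\varepsilon.$$
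So it suffices to consider methods making $\lfloor mH/4\rfloor$ calls. We treat the output as one more query, with number $M=\lfloor mH/4\rfloor+1$. Note that
$$H,\ M,\ 1/\zeta\ \le\ m\kappa\ln(1/\varepsilon)\le e^{\Lambda/C}.\tag{12}$$

Let $\chi(s)=\min\{1,(s/c-1)_+\}$. Define $f$ on $[0,\infty)$ by $f(0)=0$ and
$$f'(s)=\chi(s)\ \text{ if }F=1,\qquad f'(s)=\ln(1+s/c)\ \text{ if }F=\Lambda.$$
In both cases $f$ is convex, $f'(0)=0$, $f'$ is $\frac1c$-Lipschitz, and $f'(1)\le F$.

Choose $v\in[c,2c]$ such that
$$2\ell\chi(v)+\mu\big(v+f'(v)\big)=\ell(1-\zeta)+\mu\big(1+f'(1)\big).\tag{13}$$
Such a $v$ exists. At $v=c$ the left side is smaller than the right. At $v=2c$ it is at least $2\ell$, while the right side is at most $\ell(1+\zeta)$.

Put $\bar Y=1+(p-1)v\in[1,1+\zeta]$, and define $\lambda$ by
$$2\lambda(1-\zeta)-\bar Y=1-\zeta+\frac\mu\ell\big(1+f'(1)+\bar Y\big).\tag{14}$$
Since $\mu/\ell=\zeta/F$, we have $1<\lambda\le1+6\zeta$. Let $w_t=\lambda^{-t}$.

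There are $2H$ blocks, each consisting of $p$ disjoint groups of $p$ coordinates. For a coordinate $j$ of block $t$, write $x_j=w_tu_j$. Let $Q$ be the set where $u\ge0$ and the sum of the $u_j$ in each block is at most $2$. Let $z_0=0$ and
$$d(x)=\frac12\|x\|_\circ^2+\sum_{t=1}^{2H}w_t^2\sum_{j\in\text{block }t}f(u_j),\qquad\|x\|_\circ^2=\|x\|_2^2+\sum_{\text{groups }S}\Big(\sum_{j\in S}x_j\Big)^2.$$
In the Euclidean norm, $d$ is $1$-strongly convex and has a $(1+p+1/c)$-Lipschitz gradient. By (12), both this constant and $n=2Hp^2$ are at most $e^\Lambda$.

We now choose the hidden data. Independently in each block $t$, mark a uniformly random coordinate $j_t$, and let $S_t$ be its group. Independently for each coordinate $j$, draw labels $(\omega_{1j},\dots,\omega_{mj})\in\{0,1\}^m$ uniformly among vectors with a prescribed number of ones. This number is $\lfloor m/2\rfloor$ if $j$ is marked and $\lfloor m/2\rfloor+D$ otherwise.

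Write $y_0=1$, $y_t=u_{j_t}$ and $Y_t=\sum_{j\in S_t}u_j$. For $j$ in block $t$, define
$$A(x)_j=w_t\Big(\mathbf 1_{j=j_t}(y_t-\zeta)_+-\mathbf 1_{j\in S_t}\big(2\lambda(y_{t-1}-\zeta)_+-Y_t\big)_+\Big),$$
$$g_i(x)_j=\mu\nabla_jd(x)+\ell A(x)_j+\frac L8\Big(\omega_{ij}-\frac{\lfloor m/2\rfloor}m\Big)w_t\chi(u_j).\tag{15}$$
After averaging over $i$, the last term is $0$ for marked $j$ and $2\ell w_t\chi(u_j)$ for all other $j$.

**Step 2. Monotonicity and smoothness.** Take $x,x'\in Q$. Let $a_t,b_t,\gamma_t$ be the increments from $x'$ to $x$ of
$$w_t(y_t-\zeta)_+,\qquad w_t\big(2\lambda(y_{t-1}-\zeta)_+-Y_t\big)_+,\qquad w_tY_t,$$
respectively. Then $a_0=0$. The positive part is nondecreasing and $1$-Lipschitz, and $\lambda w_t=w_{t-1}$. Hence
$$a_t(x_{j_t}-x'_{j_t})\ge a_t^2,\qquad b_t(2a_{t-1}-\gamma_t)\ge b_t^2.$$
The second inequality gives $-b_t\gamma_t\ge-a_{t-1}^2$. Therefore
$$\langle A(x)-A(x'),x-x'\rangle\ge\sum_t(a_t^2-a_{t-1}^2)\ge0.$$
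The averaged last term of (15) is also monotone, so $g$ satisfies (2).

Next, $|b_t|\le2|a_{t-1}|+|\gamma_t|$ gives $\sum_t(a_t^2+b_t^2)\le6\|x-x'\|_\circ^2$. So $\langle A(x)-A(x'),q\rangle\le3\|x-x'\|_\circ\|q\|_\circ$ for all $q$. Since $V(x,x')\ge\frac12\|x-x'\|_\circ^2$, the operator $A$ satisfies (3) with constant $3$. By (5), $\nabla d$ satisfies (3) with constant $1$.

If $F=1$, the last term of (15) satisfies (4) with constant $L/8$, by Example 1.

If $F=\Lambda$, it satisfies (3) with constant $6L/8$. It suffices to check this in one coordinate. For scalars $x,y,z\ge0$ and $|\rho|\le1$, put $s=\ln\frac{y+c}{z+c}$ and $\delta=\rho(\chi(y)-\chi(z))/3$. Then $|\delta|\le\min\{1,|s|\}$, so
$$e^\delta-1-\delta\le(e-2)\min\{1,s^2\}\le2(e^s-1-s).$$
Fenchel's inequality for the entropy now gives
$$\delta(x-z)\le V_f(x,z)+(z+c)(e^\delta-1-\delta)\le V_f(x,z)+2V_f(z,y),$$
which is the required bound.

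In both cases the total constant is at most $\mu+3\ell+6L/8\le L$, because $\mu\le\ell\le L/256$.

**Step 3. The solution.** In each block put $u_{j_t}=1$, $u_j=v$ on the rest of $S_t$, and $u_j=0$ elsewhere. Call this point $z_*$. It lies in $Q$.

The operator $g$ vanishes at $z_*$. Outside the groups $S_t$ this is immediate. At marked coordinates it is (14), and on the rest of $S_t$ it follows from (13) and (14). Also,
$$R=d(z_*)\le(\bar Y^2+F\bar Y)\sum_{t=1}^{2H}w_t^2\le8F\sum_{t=1}^Hw_t^2,$$
and $R$ does not depend on the hidden data.

If $z\in Q$ has $y_t\le\zeta$ for all $t>H$, then
$$V(z_*,z)\ge\frac18\sum_{t=H+1}^{2H}w_t^2\ge\frac{\lambda^{-2H}}{64F}R>\varepsilon R.\tag{16}$$
Here we used $\lambda^{2H}<e^{12\zeta H}\le\varepsilon^{-1/2}$.

**Step 4. Each block costs $m/4$ calls.** Fix the method's random seed. Let $\pi_t$ be the number of the first query with $y_t>\zeta$. Put $\pi_t=\infty$ if there is none, and $\pi_0=0$. Say that a call $(i,x)$ *reveals* $\omega_{ij}$ if $u_j>c$. The answer does not depend on the other labels. Define two events:

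- $\mathcal A_t$: some query with number at most $\min\{M,\pi_{t-1}\}$ has $y_t>c$;
- $\mathcal B_t$: $\pi_t\le M$, and at most $m/4$ labels of $j_t$ are revealed before query $\pi_t$.

To bound their probabilities, fix the hidden data of all blocks other than $t$. For a group $S$ of block $t$, define a *reference run* as follows. Take $S_t=S$, replace $y_t$ by $0$ in $A$, and give every coordinate of block $t$ labels of the unmarked type. Denote its law by $\mathbb P_S$.

*The event $\mathcal A_t$.* It is empty for $t=1$. For $t>1$, the reference queries with numbers up to $\min\{M,\pi_{t-1}\}$ do not depend on $S$, because the term containing $S_t$ vanishes while $y_{t-1}\le\zeta$.

Couple the true and reference runs by using the same labels away from $j_t$. Their queries agree up to and including the first one with $y_t>c$. Each query has at most $2/c$ coordinates with $u_j>c$ in block $t$, and $j_t$ is uniform among $p^2$ coordinates. Hence
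$$\mathbb P(\mathcal A_t)\le\frac{2M}{cp^2}=\frac{4M}{\zeta p}.\tag{17}$$

*The event $\mathcal B_t$.* Fix $S_t=S$. For $j\in S$, let $\mathcal E_j$ be the event that one of the $M$ queries has $u_j>\zeta$, and at most $m/4$ labels of $j$ are revealed before the first such query. Each query has at most $2/\zeta$ such coordinates in the block, so
$$\sum_{j\in S}\mathbb P_S(\mathcal E_j)\le2M/\zeta.$$

Given $j_t=j$, replacing $y_t$ by $0$ in $A$ does not affect $\mathcal E_j$. After this replacement, $\mathcal E_j$ is the same function of the following data in both runs: the labels of the other coordinates, and the first $\lfloor m/4\rfloor$ distinct labels of $j$ in the order of revelation. If fewer are revealed, complete the sequence with unrevealed labels.

By exchangeability, this sequence consists of draws without replacement, independent of the other labels. The two runs differ only in the number of ones in the urn.

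Before each of these draws, the reference urn contains $n_1\ge m/4$ ones and $n_0\ge3m/16$ zeros. After the same history, the true urn contains $n_1-D$ ones and $n_0+D$ zeros. Under the reference law, the conditional second moment of the one-step likelihood ratio is
$$1+\frac{D^2}{n_0n_1}\le1+\frac{64D^2}{3m^2}.$$
The full likelihood ratio therefore has second moment at most $\exp\frac{16D^2}{3m}\le e^{\Lambda/48}$. The Cauchy–Schwarz inequality gives
$$\mathbb P(\mathcal B_t\mid j_t=j)\le\big(e^{\Lambda/48}\,\mathbb P_S(\mathcal E_j)\big)^{1/2}.$$
Averaging over $j$ and $S$, and using concavity of the square root,
$$\mathbb P(\mathcal B_t)\le\Big(\frac{2Me^{\Lambda/48}}{\zeta p}\Big)^{1/2}.\tag{18}$$

By (12) and $p\ge e^{\Lambda/4}$, the sum of (17) and (18) over the $2H$ blocks is at most $1/4$ when $C$ is large.

Suppose that none of these events occurs and $\pi_t\le M$. Then more than $m/4$ labels of $j_t$ are revealed strictly between queries $\pi_{t-1}$ and $\pi_t$. A call reveals at most one of them, so $\pi_t>\pi_{t-1}+m/4$. By induction $\pi_t>tm/4$, which forces $t\le H$.

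The output therefore has $y_t\le\zeta$ for all $t>H$, and (16) applies. Averaging over the seed and the hidden data gives a problem on which the method fails with probability at least $3/4$. ∎

**Remark 2.** The case $F=1$ matches Theorems 1 and 2, together with Remark 1, up to an absolute constant. The case $F=\Lambda$ concerns the original condition (3) of [1–3]. With the smallest admissible $\Lambda$, it shows that for this narrower class our bounds can be improved by at most a factor $O(\ln(m\kappa\ln\frac1\varepsilon))$, in the range of Theorem 3.

## 5. CONCLUSION

For finite-sum variational inequalities satisfying (2) and (4), the full-operator bound $m\kappa\ln\frac1\varepsilon$ improves to
$$O\Big(\big(m+\kappa\sqrt{m\min\{\Lambda,m\}}\big)\ln\frac1\varepsilon\Big),\qquad\Lambda=\ln\Big(\min\{n,K\}\,m\kappa\ln\frac1\varepsilon\Big).$$
In the range of the main result, this is optimal among all randomized methods, in the worst case over prox-functions. In Example 2 it bounds the total number of exchanges with individual servers.

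These are oracle bounds. They do not count the work of solving the auxiliary problems or of sampling the anchor. Unlike the method of [3], ours need to know $L$. The hard instances use a specially constructed prox-function and non-monotone summands. The exact dependence on $\Lambda$ under (3), or for monotone summands, is not settled here.

## REFERENCES

1. F. Stonyakin et al. Inexact model: a framework for optimization and variational inequalities. *Optimization Methods and Software*, 2021.
2. M. B. Cohen, A. Sidford, K. Tian. Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. arXiv:2011.06572.
3. S. S. Ablaev, F. S. Stonyakin, M. S. Alkousa, D. A. Pasechnyuk. Adaptive methods for variational inequalities with relatively smooth and relatively strongly monotone operators (in Russian). arXiv:2308.00468.
4. A. Jambulapati, K. Tian. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627.
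5. H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. ICML, 2020.
6. B. Palaniappan, F. Bach. Stochastic variance reduction methods for saddle-point problems. NeurIPS, 2016.
7. Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. arXiv:1907.02056.
8. A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. arXiv:2102.08352.
9. A. Pichugin, M. Pechin, A. Beznosikov, V. Novitskii, A. Gasnikov. Method with batching for stochastic finite-sum variational inequalities in non-Euclidean setting. arXiv:2408.06728.
10. R.-A. Dragomir, M. Even, H. Hendrikx. Fast stochastic Bregman gradient methods: sharp analysis and variance reduction. arXiv:2104.09813.
11. D. Lin, Y. Han, H. Ye, Z. Zhang. Stochastic distributed optimization under average second-order similarity: algorithms and analysis. arXiv:2304.07504.
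12. Y. Han, G. Xie, Z. Zhang. Lower complexity bounds of finite-sum optimization problems: the results and construction. *JMLR*, 2024.
13. R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
14. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
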